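# Uniformly bounded rejection constants for natural exponential families with polynomial variance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye (1993) gave a rejection generator for the NEF–GHS distribution whose expected number of iterations is bounded over all means and all convolution powers ρ ≥ 1. We extend this conclusion to every natural exponential family on the line with a polynomial variance function, and to all admissible powers. The bound depends only on the degree of the polynomial if the mean domain is not the whole line, if the polynomial is symmetric, or if an analogue of ρ ≥ 1 holds. For degree at most three, the total expected time on a real-arithmetic machine is bounded by an absolute constant.

## 1. Introduction

Let ν be a measure on ℝ that is not concentrated at one point, and put L(z) = ∫e^{zx}ν(dx). Let Θ, assumed non-empty, be the interior of the set of real points where L is finite. The natural exponential family (NEF) of ν consists of the laws
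$$P_\theta(dx)=e^{\theta x-\kappa(\theta)}\nu(dx),\qquad \kappa=\log L,\quad \theta\in\Theta .$$
The mean m = κ′ maps Θ onto the mean domain M, and the variance function is defined by V(m(θ)) = κ″(θ). When L^ρ is again a Laplace transform, it generates the ρ-th convolution power of the family, which has variance function ρV(x/ρ).

Morris (1982) classified the families with V of degree at most two. One of them is the NEF–GHS family, with V(x) = ρ + x²/ρ. Theorem 1 of Devroye (1993) bounds the rejection constant of a generator for it, uniformly over the mean and over ρ ≥ 1. Other generators for this law are due to Grigoletto and Provasi (2008) and Kawai (2012). Devroye and Hill (2025) treat its conjugate prior and its conditional law given a sum.

Devroye (1993) also raised the prospect of similar generators for the cubic families of Letac and Mora (1990). Uniformly fast methods exist for two of these, the inverse Gaussian (Michael, Schucany and Haas, 1976) and the Abel family (Devroye, 1989). They also exist for monomial V of higher degree, which gives the tilted stable laws (Devroye, 2009). Bar-Lev and Ridder (2019) give rejection algorithms for three of the discrete cubic families.

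These methods use formulas special to each family. Yet every non-zero polynomial with non-negative coefficients and V(0) = 0 is a variance function on (0, ∞), by a theorem of Bar-Lev (see Letac and Mora, 1990), and the densities rarely have a closed form.

We work from the polynomial itself. The normal, Poisson and binomial families have classical uniformly fast generators (Devroye, 1986), so we set them and their affine images aside. For all remaining families with V of degree d, we give one rejection algorithm with the following properties.

1. Its expected number of iterations is bounded over all means and all convolution powers of the family (Theorem 1).
2. The bound depends on d alone if M ≠ ℝ, if V is symmetric about a point, or if (inf V)(∫dx/V)² ≥ 1 (Theorem 1). For the NEF–GHS family the last quantity equals π²ρ.
3. For d ≤ 3, the total expected time is bounded by an absolute constant (Theorem 2). This covers all six cubic families.

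Like Devroye's theorem, Theorem 1 counts iterations. For d ≥ 4 the acceptance test can be decided exactly, but we do not bound its cost. The constants are large, and we have not tried to optimize them.

The proof treats m as a conformal map. The complex-analytic study of polynomial variance functions goes back to Bar-Lev, Bshouty and Enis (1992). We combine it with Koebe's theorems, an intersection count in the manner of Khovanskii (1991), saddlepoint tilting (Daniels, 1954), and van der Corput's integration by parts. The use of Fourier bounds in rejection algorithms is due to Devroye (1981).

Arithmetic, comparisons, the floor function, elementary functions and uniform random variates have unit cost. We write A ≲ B when A ≤ CB for a constant C computable from d alone, and A ≍ B when this holds in both directions.

## 2. The mean function in the complex plane

From now on, V has degree d ≥ 2 and the family is not binomial. Let S = {z : Re z ∈ Θ}. Let h be the maximal span of ν if ν is a lattice measure, and let h = 0 otherwise.

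**Lemma M1.**

(i) *L has no zero in S. The function m = L′/L is analytic there, and m′ = V(m) ≠ 0.*

(ii) *M is a half-line or ℝ. An infinite end of M corresponds to a finite end of Θ. A finite end of M corresponds to an infinite end of Θ; it is a zero of V and an endpoint of the support.*

(iii) *If h = 0, then m is injective on S. If h > 0, then m(z₁) = m(z₂) exactly when z₂ − z₁ ∈ (2πi/h)ℤ. If M = ℝ, then h = 0.*

After an affine change of variable and a tilt of ν, we are in one of two cases.

* **Case A.** M = (0, ∞) and h ∈ {0, 1}. Put b = 0.
* **Case B.** M = ℝ, Θ = (−W, W) and m(0) = 0. Thus 2W = ∫dx/V. Put b = V(0)W.

The normalization and W do not depend on the mean, and we regard them as part of the description of the family. Write
$$V(x)=\sum_{k=0}^d v_kx^k,\qquad \langle x\rangle=b+|x| .$$
For x = m(η) with η ∈ Θ, let Δ(x) be the distance from η to the boundary of Θ, truncated at 1 when h = 1. Put T = π if h = 1, and T = ∞ if h = 0. For real t with |t| ≤ T, define
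$$w_\eta(t)=m(\eta+it),\qquad \varphi_\eta(t)=L(\eta+it)/L(\eta).$$
Then φ_η is the characteristic function of P_η, and
$$w_\eta'=iV(w_\eta),\qquad \varphi_\eta'=iw_\eta\varphi_\eta .\tag{1}$$
Let γ_η be the curve traced by w_η.

**Lemma M2.** *In Case B, w₀(t) tends to a zero of V as t → ∞, and γ₀ has finite length ℓ.*

Define
$$\omega=0\ \text{ in Case A},\qquad \omega=\min\Big(\frac{\ell}{b},\frac1{bW}\Big)\ \text{ in Case B}.$$

**Lemma M3.** *For x = m(η) with η ∈ Θ,*
$$V(x)\Delta(x)\asymp\langle x\rangle,\qquad \sup_{w\in\gamma_\eta}|w|\lesssim\langle x\rangle,\qquad V(x)\asymp\max_k|v_k|\langle x\rangle^k .$$
*In Case A, v₀ = 0 and v₁ = h.*

**Lemma M4.** *There is a number Λ ≲ 1 + ω such that, for all η ∈ Θ, x ∈ ℝ and r > 0,*
$$\int_{\{t:\,|w_\eta(t)-x|\le r\}}|\varphi_\eta(t)|\,|w_\eta'(t)|\,dt\le\Lambda r .$$
*In Case A this holds with Λ = 4(d+1), even without the factor |φ_η|. If h = 0, then |φ_η(t)| decreases in |t|. In Case B, |φ_η(t)| ≤ exp(−c₁b(|t| − W)) for |t| ≥ W, where c₁ > 0 depends only on d.*

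## 3. Bounds for the density

Let f_η denote the probability function of P_η if h = 1, and its density if h = 0. Bounds on f_η are meant at integers in the first case and at Lebesgue points in the second. The Lebesgue points do not depend on η.

**Lemma F1.** *If h = 0, then P_η has a density. In both cases,*
$$f_\eta(x)\le 3(1+\Lambda)\max\Big(\frac1{\sqrt{V(x)}},\frac1{V(x)\Delta(x)}\Big)\qquad\text{if }x=m(\eta).\tag{2}$$
*If γ_η lies in the disc |w| ≤ D, then*
$$f_\eta(x)\le(1+\Lambda)\frac{D}{x^2}\qquad\text{for }|x|\ge2D.\tag{3}$$

Now fix the law P_θ to be generated. Write f = f_θ, μ = m(θ) and σ² = V(μ). Then f = B_η f_η, where
$$B_\eta(x)=\exp\big((\theta-\eta)x+\kappa(\eta)-\kappa(\theta)\big).$$
For x ∈ M, the minimum of B_η(x) over η is attained when m(η) = x. It equals e^{−I(x)}, with
$$I(x)=\int_\mu^x\frac{x-w}{V(w)}\,dw .$$

**Remark: non-negative coefficients.** In Case A with all v_k ≥ 0, we have V(w) ≤ V(x)(w/x)^d for w ≥ x, and V(x) ≥ hx. Hence V(x)Δ(x) ≥ x/(d−1), and (2) gives the explicit saddlepoint bound
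$$f(x)\le(12d+15)\,e^{-I(x)}\max\Big(\frac1{\sqrt{V(x)}},\frac{d-1}{x}\Big),\qquad x>0.$$

## 4. The rejection method

In Case B we may assume μ ≥ 0, by a reflection. For x, y > 0, define
$$H(x)=\max_{2\le k\le d}|v_k|x^{k-1},\qquad u(y)=\min\big(\mu,H^{-1}(y)\big),\qquad \Psi(x)=\int_x^\infty\frac{u(y)}{y^2}\,dy .$$
If μ > 0, then u is the minimum of at most d power functions with exponents in [0, 1]. Thus Ψ decreases from ∞ to 0, and it has at most d pieces, each with an elementary inverse. The pieces can be found in O(d²) operations.

For a constant c > 0, put
$$g_1(x)=\frac{\sigma}{\pi(\sigma^2+(x-\mu)^2)},\qquad g_2(x)=\frac{c\,u(x)}{x^2}\,e^{-c\Psi(x)}\,\mathbf 1_{x>0}.$$
If μ = 0, use g₂ = g₁ instead. Let g₃ be the centred Cauchy law of scale b in Case B, the unit mass at 0 if h = 1, and g₁ otherwise.

Let Y be drawn from the equal mixture of these three laws. Let g be the density of Y if h = 0, and the probability function of ⌊Y⌋ if h = 1. All three distribution functions are elementary, so g is explicit.

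**Lemma R1.** *There are constants c and C_d, computable from d, such that f ≤ C_d(1 + ω)g.*

Take this c, and take K = C_d(1 + ω) or any upper bound for it.

**Generator for a family with polynomial variance function**

    [Set-up.] compute σ and the pieces of Ψ
    [Generator.]
    repeat
        generate J uniform on {1,2,3} and U uniform on [0,1]
        generate a standard Cauchy Z and a standard exponential E
        Y ← μ + σZ
        if J = 2 and μ > 0 then Y ← Ψ⁻¹(E/c)
        if J = 3 and (b > 0 or h = 1) then Y ← bZ
        if h = 1 then X ← ⌊Y⌋ else X ← Y
    until U K g(X) < f(X)
    return X

**Theorem 1.** *Let V be a polynomial variance function of degree d ≥ 2, not of binomial type. For every mean, the generator returns a variate with law P_θ after K iterations on average. Apart from the comparison with f, the set-up and each iteration take O(d²) operations.*

*One may take K to depend on d alone in each of the following situations:*

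(i) *M ≠ ℝ;*

(ii) *M = ℝ and V is symmetric about a point;*

(iii) *M = ℝ and (inf V)(∫dx/V)² ≥ 1.*

*In every case, a single K serves for all means and all convolution powers of a given family.*

Part (ii) with d = 2 gives the conclusion of Devroye's theorem, for all ρ > 0. We do not know whether a bound in terms of d alone holds outside (i)–(iii).

## 5. Evaluation of f

The test UKg(X) < f(X) can be decided from convergent approximations with known error bounds. This is the series method (Devroye, 1986).

We have f = 0 off M, except that f(0) = exp(−∫₀^μ w dw/V(w)) when h = 1. For x = m(η), we have f(x) = e^{−I(x)}f_η(x), and we approximate f_η(x) by
$$\frac1{2\pi}\int_{-\tau}^{\tau}\varphi_\eta(t)e^{-itx}\,dt .$$
The integrand is obtained to any prescribed accuracy from the polynomial system (1), started at (x, 1). If h = 1, the formula is exact with τ = π. In Case B, Lemma M4 bounds the truncation error. In Case A with h = 0, that error is bounded in (9) below. The test therefore ends with probability one.

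For low degrees, the cost of the test is bounded as well.

**Theorem 2.** *The members of all natural exponential families with polynomial variance function of degree at most three can be generated exactly, in expected time bounded by one absolute constant. The gamma function is not needed as a primitive operation.*

## 6. Proofs

We use three facts about an injective analytic function p (Duren, 1983, Chapter 2).

* Koebe's quarter theorem: the image of a disc of radius r about z contains the disc of radius r|p′(z)|/4 about p(z).
* If p is defined on the unit disc, p(0) = 0 and |s| = r, then r/(1+r)² ≤ |p(s)/p′(0)| ≤ r/(1−r)².
* Under the same conditions, |sp′(s)/p(s)| ≥ (1−r)/(1+r).

**Proof of Lemma M1.** (i) The function m is meromorphic on S, and m′ = V(m) by the identity theorem. At a zero of L, the two sides have poles of orders 2 and d. So L has no zeros when d ≥ 3.

For d = 2, Morris's classification leaves the gamma, negative binomial and NEF–GHS families. Their transforms (−z)^{−ρ}, (1 − e^z)^{−ρ} and (cos z)^{−ρ} have no zeros in S. Finally, if V(m(z)) = 0 at some point, then uniqueness for the differential equation makes m constant, which is impossible.

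(ii) Since dθ = dm/V(m) and d ≥ 2, an infinite end of M corresponds to a finite end of Θ.

Suppose that a finite end of M corresponded to a finite end of Θ. The differential equation would continue m, and hence L, analytically across that end. But a finite real endpoint of the domain of the Laplace transform of a positive measure is a singularity (Widder, 1941, Chapter II, §5). So that end of Θ is infinite. Then ∫dm/V diverges, so V vanishes at the end of M. Also, m(θ) tends to the corresponding endpoint of the support.

If both ends of M were finite, L would be an entire function of exponential type without zeros. Then L(z) = e^{αz+α′}, and ν would be concentrated at one point.

(iii) By reflection, assume that M is unbounded above, and let θ₊ < ∞ be the right end of Θ. Suppose that m(z₁) = m(z₂), and put a = z₂ − z₁, with Re a ≥ 0. By uniqueness and analytic continuation, m(z) = m(z − a) whenever both points lie in S.

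If Re a > 0, then θ₊ − a ∈ S. So m(θ) stays bounded as θ ↑ θ₊, a contradiction. Hence a = iτ with τ real, and L(z + iτ)/L(z) is constant. This constant is φ_η(τ), and its reciprocal is φ_η(−τ), where the characteristic function is taken on all of ℝ. So it has modulus one. This forces τ = 0 if h = 0, and τ ∈ (2π/h)ℤ otherwise. Conversely, m has period 2πi/h when h > 0.

If h > 0, periodicity and conjugation show that m(η + iπ/h) is real. By what was just proved, this value is not in M. So M ≠ ℝ. ∎

By Lemma M1, m is injective on the disc of radius Δ(m(η)) about η + it, and it omits every zero ζ of V. The quarter theorem therefore gives
$$\Big|\frac{V(w)}{w-\zeta}\Big|\le\frac4{\Delta(m(\eta))},\qquad w\in\gamma_\eta .\tag{4}$$
Next let x = m(η′) ∈ M, with η′ real. The open disc of radius min(|t|, Δ(x)) about η′ contains no point congruent to η + it modulo the period, if there is one. The quarter theorem gives
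$$|w_\eta(t)-x|\ge\tfrac14V(x)\min\big(|t|,\Delta(x)\big),\qquad |t|\le T.\tag{5}$$

**Proof of Lemma M2.** By (4), m is bounded on the strip |Re z| < W/2. It is injective there, so the area integral of |m′|² over the strip is finite. The mean value inequality then gives V(w₀(t)) = m′(it) → 0. Since w₀ is bounded and continuous, it converges to a single zero ζ of V.

If ζ is simple, then ξ(w) = exp(V′(ζ)∫dw/V) is a local coordinate vanishing at ζ. Along the curve, ξ is a constant multiple of e^{iV′(ζ)t}. Since it tends to zero, it does so exponentially fast, and so does |w₀′|.

If ζ has order k ≥ 2, the derivative of (w₀ − ζ)^{1−k} has a non-zero limit. Hence |w₀′(t)| = O(t^{−k/(k−1)}).

In both cases |w₀′| is integrable. Negative t follows by conjugation. ∎

**Proof of Lemma M3.** Let ζ = 0 in Case A, and let ζ be the limit in Lemma M2 in Case B. Put β = |ζ| and G(w) = V(w)/(w − ζ), a polynomial of degree d − 1.

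By reflection, we may take x ≥ 0. Put δ = ∫ₓ^∞ dw/V(w). Then Δ(x) = δ, unless h = 1 and δ > 1. Also, Δ is non-increasing on M ∩ [0, ∞).

We need the following interpolation fact. If |G| ≤ A on a set that meets every circle |w| = r with R/2 < r < R, then |G| ≲ A on |w| ≤ 8R. To see this, choose d points of the set whose moduli are at least R/(2d+2) apart, and apply Lagrange's formula.

By (4), |G| ≤ 4/Δ(x) on [0, x], and in Case B also on γ₀. Apply the interpolation fact with R = max(x, β), followed by Cauchy's estimate. This gives
$$|V(w)|\lesssim\frac{\beta+x}{\Delta(x)},\qquad |V'(w)|\lesssim\frac1{\Delta(x)}\qquad\text{for }|w|\le2(\beta+x).\tag{6}$$

Suppose first that Δ(x) = δ. By (6), for some C ≲ 1,
$$\delta\ge\int_0^{\beta+x}\frac{dy}{V(x)+Cy/\delta}=\frac\delta C\log\Big(1+\frac{C(\beta+x)}{\delta V(x)}\Big).$$
Hence δV(x) ≳ β + x.

Now let γ_η contain a point of modulus R > 2(β + x). The curve is connected and contains x. So (4) and the interpolation fact give V(w) ≲ (β + w)/δ on [x, R]. Therefore
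$$\delta\ge\int_x^R\frac{dw}{V(w)}\gtrsim\delta\log\frac{\beta+R}{\beta+x},$$
and R ≲ β + x.

Suppose next that h = 1 and δ > 1. In the variable s = e^{z−θ₊}, the function L is a power series with non-zero constant term. Thus m = p(s), where p is analytic on the unit disc and p(0) = 0. By Lemma M1, p is injective. The curve γ_η is the image of the circle |s| = e^{−δ} < 1/e, and V(x)/x = sp′(s)/p(s) at s = e^{−δ}. The last two facts quoted above give V(x) ≳ x, and |w| ≲ x on γ_η. Letting s → 0 gives v₁ = 1.

Together with (6), we now have V(x)Δ(x) ≍ β + x in every case. In Case B, taking x = 0 gives b ≍ β. This proves the first two assertions. Cauchy's coefficient bounds and (6) give |v_k|⟨x⟩^k ≲ V(x), and the reverse bound in the third assertion is trivial.

Finally, in Case A with h = 0, we have Δ(x) → ∞ as x ↓ 0. So (4) gives v₁ = 0. ∎

**Proof of Lemma M4.** Let Q be the square with centre x and side 2r, parallel to the axes. Consider a line with direction e ∈ {1, i}. Apart from finitely many exceptions, the line avoids the zeros of V, and the real polynomial Re(ēV) has at most d zeros on it. These zeros cut the part of the line in Q into at most d + 1 pieces. On each piece, Re∫dw/V is strictly monotone.

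Suppose that one piece contains two points w₁, w₂ of γ_η, with w₁ = m(z₁) and Re z₁ = η. Along the piece, put
$$z(w)=z_1+\int_{w_1}^w\frac{dv}{V(v)} .$$
By uniqueness for the differential equation, m(z(w)) = w as long as z(w) stays in S. If it stayed in S up to w₂, then w₂ would have a preimage with real part different from η. This contradicts Lemma M1(iii).

In Case A, label the two points so that Re z decreases. Then z(w) does stay in the half-plane S. Hence each piece contains at most one point of γ_η.

In Case B with η ≠ 0, label the points so that Re z moves towards 0. It must pass through 0 before z leaves S. Hence a point of γ₀ lies between any two points of γ_η on a piece.

The length of a curve is at most the sum of the variations of its two coordinates. Each variation is the integral of the number of intersections with the corresponding parallel lines. Since w_η is injective on (−T, T), we obtain
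$$\operatorname{length}(\gamma_\eta\cap Q)\le\begin{cases}4(d+1)r&\text{in Case A},\\ 4(d+1)r+2\ell&\text{in Case B}.\end{cases}\tag{7}$$
This settles the integral bound in Case A.

If h = 0, then w_η(t) is not real for t > 0, because otherwise m(η + it) = m(η − it). Since w_η′(0) = iV(m(η)), we get Im w_η(t) > 0 for t > 0. By (1), the derivative of log|φ_η| is −Im w_η. This proves the monotonicity.

In Case B, Lemma M3 gives V ≳ V(0) = b/W and VΔ ≳ b on ℝ. Apply (5) at the real point Re w_η(t). This yields
$$|\operatorname{Im}w_\eta(t)|\ge c_1b\min(|t|/W,1).\tag{8}$$
The exponential bound on φ_η follows, and so does ∫|φ_η| dt ≲ W + 1/b.

It remains to prove the integral bound in Case B. By Lemma M3, γ₀ lies in a square Q₀ centred at 0 with side ≲ b, and |V| ≲ b/W on Q₀.

A line meets Q∖Q₀ in at most d + 2 pieces of the kind above, and none of them meets γ₀. So γ_η has length at most 4(d+2)r in Q∖Q₀.

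In Q ∩ Q₀, the speed |w_η′| is ≲ b/W. If r < c₁b, then (8) confines t to |t| ≲ rW/b, and the contribution is ≲ r. If r ≥ c₁b, the contribution is
$$\lesssim\frac bW\Big(W+\frac1b\Big)\lesssim r\Big(1+\frac1{bW}\Big).$$
By (7) it is also ≲ r(1 + ℓ/b). Thus Λ ≲ 1 + ω. ∎

**Proof of Lemma F1.** Write w = w_η and F(t) = φ_η(t)e^{−itx}, so that F′ = i(w − x)F. Let χ = 1 if h = 1, and χ(t) = (1 − ε|t|)₊ if h = 0. Then (2π)^{−1}∫χF dt, taken over (−T, T), is f_η(x) in the first case. In the second case it is the Fejér mean of P_η at x.

Let x = m(η). Put t₀ = min(V(x)^{−1/2}, Δ(x)) and r₀ = V(x)t₀/4. By (5), |w − x| ≥ r₀ for |t| ≥ t₀. Lemma M4, applied to dyadic annuli about x, gives
$$\int_{|t|\ge t_0}\frac{|F||w'|}{|w-x|^2}\,dt\le\sum_{j\ge0}\frac{\Lambda2^{j+1}r_0}{4^jr_0^2}=\frac{4\Lambda}{r_0}.$$
On |t| ≥ t₀, write F = F′/(i(w − x)) and integrate by parts. The boundary terms and the variation of χ together contribute at most 4/r₀. Since t₀ ≤ 1/(V(x)t₀), we obtain
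$$\Big|\int\chi F\,dt\Big|\le2t_0+\frac{4+4\Lambda}{r_0}\le\frac{18+16\Lambda}{V(x)t_0}.$$
This proves (2) when h = 1.

When h = 0, the same bound shows that P_η[x − ε, x + ε] = O(ε). Hence ν has finite upper symmetric derivative at every point of M. A singular measure has infinite symmetric derivative almost everywhere with respect to itself, so ν is absolutely continuous on M. In Case A there is no atom at 0, because v₁ = 0 and
$$P_\theta\{0\}=\lim_{\eta\to-\infty}\frac{L(\eta)}{L(\theta)}=\exp\Big(-\int_0^\mu\frac{w\,dw}{V(w)}\Big)=0 .$$
So the density exists. Fejér means converge at Lebesgue points, and (2) follows.

For (3), note that wφ_η is the Fourier transform of yP_η(dy). Thus xf_η(x) equals
$$\frac1{2\pi i}\int\chi\,\frac{w}{w-x}\,F'\,dt$$
when h = 1, and equals the limit of this expression as ε ↓ 0 when h = 0. The factor w/(w − x) has modulus at most 2D/|x|, and its derivative has modulus at most 4|w′|/|x|. Integration by parts and Lemma M4 bound the expression by (4 + 4Λ)D/(2π|x|). This proves (3).

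Finally, consider Case A with h = 0 and x = m(η). Apply the first integration by parts on |t| ≥ τ only, where τ ≥ t₀. Use the unweighted length bound and the monotonicity of |φ_η|. This gives
$$\Big|f_\eta(x)-\frac1{2\pi}\int_{-\tau}^\tau F\,dt\Big|\le\frac{3(1+\Lambda)\,|\varphi_\eta(\tau)|}{V(x)t_0}.\tag{9}$$
The right side tends to zero by the Riemann–Lebesgue lemma. ∎

**Proof of Lemma R1.** Write f̃ = f/(1 + ω).

*Step 1: the saddlepoint bound.* For x ∈ M, (2) and Lemma M3 give
$$\tilde f(x)\lesssim e^{-I(x)}\big(V(x)^{-1/2}+\langle x\rangle^{-1}\big).$$
By Lemma M3, V(w) ≍ V(x) for real w with |w − x| ≤ ⟨x⟩/2.

If |x − μ| ≤ ⟨x⟩/2, then V(x) ≍ σ² and I(x) ≳ (x − μ)²/σ². Hence e^{−I(x)}V(x)^{−1/2} ≲ g₁(x).

Otherwise, restrict the integral defining I to the interval of length ⟨x⟩/2 next to x. This gives I(x) ≳ ⟨x⟩²/V(x), so that V(x)^{−1/2} ≲ √I(x)/⟨x⟩. In both cases,
$$\tilde f(x)\lesssim g_1(x)+\frac{e^{-I(x)/2}}{\langle x\rangle}.\tag{10}$$

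*Step 2: an arbitrary tilt.* For every η ∈ Θ and every non-zero x ∈ M,
$$\tilde f(x)\lesssim g_1(x)+\Big(B_\eta(x)+\sqrt{B_\eta(x)}\Big)\frac{\langle m(\eta)\rangle}{x^2}.\tag{11}$$
Indeed, γ_η lies in a disc about 0 of radius D ≲ ⟨m(η)⟩. If |x| ≥ 2D, use f = B_η f_η and (3). If |x| < 2D, use (10), together with e^{−I} ≤ B_η and 1/⟨x⟩ ≤ 2D/x².

*Step 3: the tilted mean.* Let y > 0. Assume y ≥ h in Case A, and θy ≥ 1 in Case B. Put m_y = m(θ − 1/y), which lies in [0, μ]. We claim that
$$m_y\lesssim u(y)\lesssim\langle m_y\rangle .\tag{12}$$

For the first bound, we may assume m_y > 0. We have V(w) ≳ wH(w) for w > 0, and H(w)/w is non-decreasing. Therefore
$$\frac1y=\int_{m_y}^\mu\frac{dw}{V(w)}\lesssim\frac{m_y}{H(m_y)}\int_{m_y}^\infty\frac{dw}{w^2}=\frac1{H(m_y)}.$$
Thus H(m_y) ≲ y, and so m_y ≲ H⁻¹(y). Since also m_y ≤ μ, the first bound follows.

For the second bound, Lemma M3 gives V(w) ≲ ⟨w⟩y for 0 < w ≤ u(y). In Case A this holds because v₁ = h ≤ y and H(w) ≤ y. In Case B we have y ≥ 1/W. Moreover V(w) ≲ b/W for w ≤ b, while V(w) ≲ w(1/W + H(w)) for w > b. Hence, if m_y < u(y),
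$$\frac1y\ge\int_{m_y}^{u(y)}\frac{dw}{V(w)}\gtrsim\frac1y\log\frac{\langle u(y)\rangle}{\langle m_y\rangle}.$$
This proves (12). Choose c so that ⟨m_y⟩ ≥ 2c u(y).

*Step 4: the choice of tilt.* Let x > b satisfy the condition imposed on y in Step 3, and take η = θ − 1/x. Then
$$\kappa(\theta)-\kappa(\eta)=\int_x^\infty\frac{m_y}{y^2}\,dy\ge2c\Psi(x)-\frac bx .$$
So B_η(x) ≤ e^{2−2cΨ(x)}. By (11) and (12),
$$\tilde f(x)\lesssim g_1(x)+g_2(x)+\frac b{x^2}.\tag{13}$$
This proves the lemma in Case A with h = 0.

In Case B, b/x² ≲ g₃(x) for |x| > b. Two ranges of x remain. If |x| ≤ b, then (10) suffices, since 1/⟨x⟩ ≲ g₃(x). If |x| > b and θx < 1, use (11) with η = 0. Here ⟨m(0)⟩ = b, and B₀(x) ≤ e because κ(0) ≤ κ(θ).

Finally, let h = 1. At the origin, g(0) ≥ 1/3. For an integer x ≥ 1, (13) applies with b = 0. Let y ∈ [x, x+1]. Then g₂(x) ≤ 4g₂(y), by the monotonicity of u and Ψ. Lemma M3 gives σ² ≳ μ, so σ² + (x − μ)² ≳ 1, and hence g₁(x) ≲ g₁(y). Integrating over y gives f(x) ≲ g(x).

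Every constant in these arguments is computable from d. ∎

**Proof of Theorem 1.** When μ > 0, the variable Ψ⁻¹(E/c) has distribution function e^{−cΨ}, and hence density g₂. So the proposal X has law g. By Lemma R1, the rejection method is exact, and each iteration accepts with probability 1/K. The operation count follows from the description of Ψ in Section 4.

It remains to bound ω.

(i) Here ω = 0.

(ii) The normalized V is even. Thus m is odd, and w₀ moves injectively along the imaginary axis. Lemma M3 gives ℓ ≲ b, so ω ≲ 1.

(iii) The condition is invariant under affine maps. It gives bW = V(0)W² ≥ 1/4, so ω ≤ 4.

For the last assertion, only Case B needs attention. Replacing L by L^ρ leaves Θ unchanged and multiplies m, b and ℓ by ρ. So ℓ/b does not depend on ρ or on the mean. It is finite by Lemma M2. ∎

**Proof of Theorem 2.** The normal, Poisson and binomial families are classical. For the others, M = ℝ is possible only when d = 2. Then V is symmetric and W = π/(2√(v₀v₂)). By Theorem 1, K may be taken to be an absolute constant. It remains to bound the expected cost of one test.

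The densities are listed by Morris (1982) and Letac and Mora (1990). Each is an elementary expression times a bounded number of factors |Γ(z)|^{±1}, with Re z ≥ 0 and z ≠ 0. For the two arcsine families, this uses
$$\prod_{j=0}^{n-1}\big(a^2+(2j+k)^2\big)=4^n\left|\frac{\Gamma(n+(k+ia)/2)}{\Gamma((k+ia)/2)}\right|^2,\qquad k\in\{0,1\}.$$

Write
$$\log|\Gamma(z)|=\log|\Gamma(z+n)|-\sum_{j=0}^{n-1}\log|z+j| ,$$
and apply Stirling's formula at z + n, up to the term 1/(12(z+n)). The error is at most 1/(90n³) (Olver et al., 2010, §5.11(ii)). Thus O(n) operations give log f(X) with error O(n⁻³), uniformly in all arguments.

The test compares log(Kg(X)/f(X)) with −log U, an exponential variable independent of X. Use n = 1, 2, 4, … in turn. The test is still undecided after stage n with probability O(n⁻³). Its expected cost is therefore bounded by an absolute constant, and Wald's identity completes the proof. ∎
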